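\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\A}{\mathbb A}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\bfs}{\boldsymbol}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Field size thresholds for entropy approximations]
{Field size thresholds for entropy approximations of algebraic matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{05B35 (Primary); 94A17, 14G15, 11G25, 14M20 (Secondary)}
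\keywords{Algebraic matroids; Entropic polymatroids; Unirational varieties;
Lang--Weil estimates; Pointless curves.}

\begin{abstract}
Let an algebraic matroid be represented by an absolutely irreducible variety
$V$ of degree $\delta$ over a field $\F$ with $q$ elements. Mat\'u\v{s}
approximates its rank function $r$ by the normalized entropy function $h_\F$ of
a random point of $V(\F)$. For representations by polynomials or rational
functions, Matera bounded the error when $q$ exceeds a multiple of
$\delta^{14/3}$.

We show that the true threshold for these representations has order $\delta^3$.
In every characteristic $p$ and for every cube $q$, we construct unirational
affine surfaces of degree $O_p(q^{1/3})$ without $\F$-rational points, and
polynomial representations of degree $O_p(q^{1/3})$ in which a base has entropy
zero. Conversely, $|h_\F-r|<1/2$ as soon as $q\ge(1+o(1))\delta^3$, uniformly in
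the size and rank of the matroid. The constant $1$ is optimal in characteristic
two.

For arbitrary absolutely irreducible varieties the threshold is
$(1+o(1))\delta^4$. For every fourth power $q$ we also construct smooth
projective plane curves of degree at most $3(q^{1/4}+1)$ without $\F$-rational
points. This lowers Yekhanin's exponent $1/3$ to the optimal value $1/4$.
\end{abstract}
\maketitle

\section{Introduction}

An algebraic matroid records the algebraic dependencies among the coordinates of
a variety, and an entropic polymatroid records the statistical dependencies among
the coordinates of a random vector. Mat\'u\v{s} \cite{Matus24} connected the two
notions. Suppose that a matroid ${\sf M}:=(\cE,r)$ is given by an absolutely
irreducible variety $V\subset\A^n$ over a finite field $\G$. For a finite
extension $\F$ of $\G$, choose a point of $V(\F)$ uniformly at random. The
entropies of its subvectors, divided by $\ln|\F|$, form a polymatroid $h_\F$
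which approaches $r$ as $\F$ grows. The construction has been extended to
definable sets \cite{Boege25} and applied to secret sharing \cite{BeFaMo25}.

Matera \cite{Matera25} made this result effective for matroids represented in a
purely transcendental extension of $\G$. One of the questions he addresses is how
large $\F$ has to be before the construction can be used. Write $q:=|\F|$,
$m:=r(\cE)$ and $\delta:=\deg V$. Relying on the estimates of \cite{CaMa06}, he
shows that $V(\F)$ is nonempty for $q\ge2\delta^4$, and that
\begin{equation}\label{eq: Matera}
|h_\F(\cK)-r(\cK)|\le\frac{nm\delta^2}{q^{1/2}}+\frac{n\ln\delta}{\ln q}
-\frac{\ln(1-5\delta^{7/3}q^{-1/2})}{\ln q}\qquad(\cK\subset\cE)
\end{equation}
for $q>(5\delta^{7/3}+1)^2$. (The square is omitted in
\cite[Theorem 1.1]{Matera25}, but is part of the hypothesis of
\cite[Lemma 3.5]{Matera25}, under which the theorem is proved.)

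In this paper we determine how far these conditions on $q$ can be relaxed. We
call $V$ a \emph{representation} of $\sf M$ over $\G$. It is \emph{unirational}
if it is the Zariski closure of the image of a map $(f_1,\ldots,f_n)$ with
$f_i\in\G(X_1,\ldots,X_s)$, and \emph{polynomial} if the $f_i$ can be chosen to be
polynomials. These are the representations considered in \cite{Matera25}. Our
main result shows that the construction can fail completely over fields whose size
has order $\delta^3$.

\begin{theorem}\label{th: lower}
Let $Q$ be a power of a prime $p$ and let $\F$ be the field with $q:=Q^3$
elements.
\begin{enumerate}
\item There is a unirational representation $V\subset\A^3$ over $\F$, of rank $2$
and degree at most $p^2Q+p$, with $V(\F)=\emptyset$. If $p=2$, there is one of
degree $2Q+1$.
\item For every $m\ge3$ there is a polynomial representation $V\subset\A^{m+2}$
over $\F$, of rank $m$ and degree at most $m(p^2Q+p)$, such that $V(\F)$ lies on a
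line and $h_\F(\cI)=0$ for some base $\cI$.
\item If $p=2$, there is a polynomial representation $V\subset\A^4$ over $\F$, of
rank $3$ and degree $\delta=Q+1$, with a base $\cI$ such that
$$r(\cI)-h_\F(\cI)\ge\frac23-\frac1{Q^4}>\frac12.$$
Here $q=(\delta-1)^3$.
\end{enumerate}
\end{theorem}

We complement these examples with an estimate that takes effect just above
$q=\delta^3$ and involves neither $n$ nor $m$.

\begin{theorem}\label{th: upper}
Let $V$ be a representation over $\G$ of degree at most $\delta$, and let $\F$ be
an extension of $\G$ with $q>(\delta+1)^2$ elements. Put
$$\eta:=\frac{(\delta+2)^3}{q-(\delta+1)q^{1/2}}+
\begin{cases}0&\text{if $V$ is unirational,}\\
(\delta+1)^2q^{-1/2}&\text{otherwise.}\end{cases}$$
If $\eta<1$, then $V(\F)$ is nonempty and, for every $\cK\subset\cE$,
$$|h_\F(\cK)-r(\cK)|\le\frac{\ln\delta}{\ln q}-\frac{\ln(1-\eta)}{\ln q}
+\frac{\delta^2}{(1-\eta)q}.$$
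\end{theorem}

Without unirationality, the condition $\eta<1$ requires $q>\delta^4$. The next
result shows that this exponent is also the correct one.

\begin{theorem}\label{th: curves}
Let $Q$ be a prime power and let $\F$ be the field with $Q^4$ elements. There is a
smooth projective plane curve over $\F$ without $\F$-rational points, whose degree
is $2(Q+1)$ if $Q$ is odd and $3(Q+1)$ if $Q$ is even.
\end{theorem}

To state the resulting thresholds, say that $\F$ is \emph{good} for $V$ if
$V(\F)\ne\emptyset$ and $|h_\F(\cK)-r(\cK)|<1/2$ for all $\cK$. In that case the
matroid is recovered by rounding $h_\F$. Let $q_{\rm all}(\delta)$ be the largest
size of a finite field, of any characteristic, that is not good for some
representation over it of degree at most $\delta$. Define $q_{\rm uni}(\delta)$
and $q_{\rm pol}(\delta)$ in the same way for unirational and polynomial
representations.

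\begin{corollary}\label{coro: thresholds}
As $\delta\to\infty$,
$$\frac{\delta^3}{8}\le q_{\rm pol}(\delta)\le q_{\rm uni}(\delta)\le(1+o(1))\delta^3,
\qquad q_{\rm all}(\delta)=(1+o(1))\delta^4.$$
Along the degrees $\delta=2^k+1$, both $q_{\rm pol}(\delta)$ and
$q_{\rm uni}(\delta)$ equal $(1+o(1))\delta^3$.
\end{corollary}

Like \eqref{eq: Matera}, these statements concern the polymatroid attached to a
given variety. Another representation of the same matroid may behave better.

The closest earlier lower bound that we know of is due to Yekhanin
\cite{Yekhanin07}. For the least degree $d(q)$ of a smooth projective plane curve
over $\F_q$ without rational points, he proved that
$1/4\le\liminf_{q\to\infty}\log_qd(q)\le1/3$. Theorem \ref{th: curves} shows that
this lower limit is $1/4$. Such curves have positive genus, so they give no
information on unirational representations. The difficulty in Theorem
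\ref{th: lower} is to remove the rational points while keeping a parametrization
defined over the same field. Our parametrizations are inseparable, as in Shioda's
work on Fermat surfaces \cite{Shioda74}, and they rest on the classical fact that
forms of the affine line become trivial over a perfect field (see
\cite{Russell70}). Counting points on Artin--Schreier equations through trace
forms is also a standard device (see, e.g., \cite{GeVl92}).

The point count behind Theorem \ref{th: upper} uses the Betti number bounds of Wan
and Zhang \cite{WaZh25}. For arbitrary varieties it is a direct consequence of
their work, and we claim no novelty for it; see \cite{CaMa06,Slavov21} for earlier
estimates. For unirational varieties we add the observation that the term of
order $q^{m-1/2}$ is absent. This is an instance of the known relation between
that term and the Albanese variety (see \cite{GhLa02}). To pass from points to
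entropies without losing factors of $n$ and $m$, we bound the average dimension of
the fibers over a base.

Section \ref{section: preliminaries} fixes the notation and lists the results that
we quote. Section \ref{section: structure} studies rational points and fibers of
representations, and Section \ref{section: upper} deduces Theorem \ref{th: upper}.
The examples are constructed in Section \ref{section: lower}, independently of the
two preceding sections.

\section{Preliminaries}\label{section: preliminaries}

\subsection{Algebraic matroids and entropy}
Varieties are identified with their sets of points over an algebraic closure of
the finite field under consideration. Let $\cE$ be a set of $n$ elements indexing
the coordinates of $\A^n$, and let $\pi_\cK$ be the projection to the coordinates
in $\cK\subset\cE$. An absolutely irreducible $\G$-variety $V\subset\A^n$
represents the matroid with rank function
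$$r(\cK):=\dim\overline{\pi_\cK(V)}.$$
Its rank is $m:=\dim V$, and a \emph{base} is a set $\cI$ with $|\cI|=r(\cI)=m$.

Let $\F$ be an extension of $\G$ with $q$ elements, and suppose that
$V(\F):=V\cap\F^n$ is nonempty. Let $S$ be uniformly distributed on $V(\F)$, put
$S_\cK:=\pi_\cK(S)$, and define
$$h_\F(\cK):=\frac{H(S_\cK)}{\ln q},$$
where $H$ is the Shannon entropy with natural logarithms. If $m=0$ or $m=n$, then
$h_\F=r$. We therefore assume throughout that $1\le m<n$.

We use Gibbs' inequality in the following form: if $\mu$ is a probability
distribution on a finite set and $w$ is a positive function with
$\sum_xw(x)\le1$, then $H(\mu)\le-\sum_x\mu(x)\ln w(x)$.

\subsection{Algebraic geometry}
The degree of an affine variety is the sum of the degrees of all its irreducible
components. For affine varieties $V,W$ and a linear map $\pi$ we have (see
\cite{Heintz83})
\begin{equation}\label{eq: degree}
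\deg(V\cap W)\le\deg V\deg W,\quad\deg\overline{\pi(V)}\le\deg V,\quad
\deg(V\times\A^1)=\deg V.
\end{equation}

Let $V\subset\A^n$ be an absolutely irreducible $\F$-variety of dimension $m$ and
degree $\delta$. Let $\Lambda:=(\Lambda_{ij})_{0\le i\le m,\,1\le j\le n}$ and
$\bfs Y:=(Y_0,\ldots,Y_m)$ be indeterminates. The closure of
$\{(\lambda,\lambda\bfs x):\lambda\in\A^{(m+1)\times n},\ \bfs x\in V\}$ is a
hypersurface. It is defined by an absolutely irreducible polynomial
$P\in\F[\Lambda,\bfs Y]$, the \emph{Chow form} of $V$. This polynomial is
homogeneous of degree $\delta$ in each group of variables
$(Y_i,\Lambda_{i1},\ldots,\Lambda_{in})$ and has total degree at most $\delta$ in
$\bfs Y$ (see \cite[Chapter X]{HoPe52} and \cite[Section 6]{CaMa06}).

\subsection{Rational points}
Every affine variety $W$ over $\overline\F$ satisfies (see
\cite[Lemma 2.1]{CaMa06})
\begin{equation}\label{eq: points}
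|W(\F)|\le\deg W\cdot q^{\dim W}.
\end{equation}

Fix a prime $\ell\nmid q$, and let $H^i_c(W)$ denote the compactly supported
cohomology of $W$ over $\overline\F$ with coefficients in
$\overline{\mathbb Q}_\ell$. We need the following results.
\begin{enumerate}
\item[(C1)] If $W$ is defined over $\F$, then $|W(\F)|$ is the alternating sum of
the traces of Frobenius on $H^i_c(W)$, $0\le i\le2\dim W$. The eigenvalues on
$H^i_c(W)$ have absolute value at most $q^{i/2}$. If $W$ is absolutely irreducible
of dimension $m$, then $H^{2m}_c(W)$ contributes exactly $q^m$ (Grothendieck and
Deligne; see \cite{Deligne80}).
\item[(C2)] A hypersurface $W\subset\A^{m+1}$ of degree at most $\delta$ satisfies
$\sum_i\dim H^i_c(W)\le(\delta+1)^{m+1}$ (\cite[Theorem 1.2.2]{WaZh25}, for one
equation).
\item[(C3)] If $W\subset\A^{m+1}$ is a hypersurface and $L$ is a general
hyperplane, then the Gysin map $H^{i-2}_c(W\cap L)(-1)\to H^i_c(W)$ is surjective
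for $i\ge m+1$. This is the compactly supported form of Deligne's weak Lefschetz
theorem, for the perverse sheaf $\overline{\mathbb Q}_\ell[m]$ on $W$ (see
\cite[Appendix]{Katz93} and \cite[Lemma 2.3.3]{WaZh25}).
\end{enumerate}
As in \cite{WaZh25}, these give a bound in each cohomological degree. For $W$ as
in (C2),
\begin{equation}\label{eq: Betti}
\dim H^{2m-j}_c(W)\le(\delta+1)^{j+1}\qquad(j\ge1).
\end{equation}
For $j\ge m$ this follows at once from (C2). For $j<m$, apply (C3) $m-j$ times and
then apply (C2) to the resulting hypersurface of $\A^{j+1}$.

\section{On the rational points and fibers of a representation}
\label{section: structure}

In this section $V\subset\A^n$ is a representation over $\F$ of rank $m$ and degree
$\delta$. We first estimate $|V(\F)|$. The reduction to a hypersurface follows
\cite[Section 6]{CaMa06}; we include the proof in order to have a condition on $q$
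that does not depend on $m$.

\begin{lemma}\label{lemma: projection}
If $q>\delta$, then $V$ is birational over $\F$ to an absolutely irreducible
hypersurface $W\subset\A^{m+1}$ of degree at most $\delta$ such that
$$\big||V(\F)|-|W(\F)|\big|\le\delta(\delta-1)q^{m-1}.$$
\end{lemma}
\begin{proof}
Let $P$ be the Chow form of $V$. For $\bfs x\in V$, differentiating the identity
$P(\Lambda,\Lambda\bfs x)=0$ gives
\begin{equation}\label{eq: Chow}
\frac{\partial P}{\partial\Lambda_{ij}}(\Lambda,\Lambda\bfs x)
+x_j\frac{\partial P}{\partial Y_i}(\Lambda,\Lambda\bfs x)=0.
\end{equation}
Suppose that $(\partial P/\partial Y_i)(\Lambda,\Lambda\bfs x)=0$ for all $i$ and
all $\bfs x\in V$. Then every partial derivative of $P$ vanishes on $\{P=0\}$, and
hence is zero. This makes $P$ a $p$th power, where $p$ is the characteristic, and
contradicts its irreducibility.

So $(\partial P/\partial Y_i)(\Lambda,\Lambda\bfs x^*)$ is a nonzero polynomial for
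some $i$ and some $\bfs x^*\in V$. It has degree at most $\delta<q$ in each
variable, and thus does not vanish at some matrix $\lambda$ with entries in $\F$.
Put
$$g:=\frac{\partial P}{\partial Y_i}(\lambda,\bfs Y),\qquad
v_j:=-\frac{\partial P}{\partial\Lambda_{ij}}(\lambda,\bfs Y),\qquad
W:=\overline{\lambda(V)}.$$
Let $V':=\{\bfs x\in V:g(\lambda\bfs x)\ne0\}$ and $W':=W\setminus\{g=0\}$. These
are nonempty open sets. By \eqref{eq: Chow}, the map $\psi:=(v_1/g,\ldots,v_n/g)$
satisfies $\psi(\lambda\bfs x)=\bfs x$ on $V'$. Since $\lambda(V')$ is dense in
$W'$, the maps $\lambda$ and $\psi$ are inverse isomorphisms between $V'$ and $W'$,
both defined over $\F$.

By \eqref{eq: degree} we have $\deg W\le\delta$. As $\deg g\le\delta-1$, the
varieties $V\setminus V'$ and $W\setminus W'$ have dimension less than $m$ and
degree at most $\delta(\delta-1)$. By \eqref{eq: points}, each has between $0$ and
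$\delta(\delta-1)q^{m-1}$ rational points.
\end{proof}

Unirationality enters only through the next lemma.

\begin{lemma}\label{lemma: weights}
Let $W$ be an absolutely irreducible $\F$-variety of dimension $m$ that admits a
dominant rational map from an affine space. Then the eigenvalues of Frobenius on
$H^{2m-1}_c(W)$ have absolute value at most $q^{m-1}$.
\end{lemma}
\begin{proof}
The assertion is unchanged if $\F$ is replaced by a finite extension. After
restricting the map to a suitable affine subspace, we may thus assume that it is a
dominant map $\A^m\dashrightarrow W$ defined over $\F$. It induces a finite flat
surjective morphism $U'\to U$ between dense open subsets $U'\subset\A^m$ and
$U\subset W$. The pullback $H^{2m-1}_c(U)\to H^{2m-1}_c(U')$ is injective, because
its composition with the trace map is multiplication by the degree. We also have
exact sequences
\begin{gather*}
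H^{2m-2}_c(\A^m\setminus U')\longrightarrow H^{2m-1}_c(U')\longrightarrow
H^{2m-1}_c(\A^m)=0,\\
H^{2m-1}_c(U)\longrightarrow H^{2m-1}_c(W)\longrightarrow
H^{2m-1}_c(W\setminus U)=0.
\end{gather*}
All these maps commute with Frobenius. Hence $H^{2m-1}_c(W)$ is a subquotient of
$H^{2m-2}_c(\A^m\setminus U')$, and (C1) applies.
\end{proof}

\begin{proposition}\label{prop: count}
If $q>(\delta+1)^2$ and $\eta$ is as in Theorem \ref{th: upper}, then
$$\big||V(\F)|-q^m\big|\le\eta\,q^m.$$
\end{proposition}
\begin{proof}
Let $W$ be given by Lemma \ref{lemma: projection}. By (C1) and \eqref{eq: Betti},
the groups $H^{2m-j}_c(W)$ with $j\ge2$ contribute to $|W(\F)|$ at most
$$\sum_{j\ge2}(\delta+1)^{j+1}q^{m-j/2}
=\frac{(\delta+1)^3}{q-(\delta+1)q^{1/2}}\,q^m$$
in absolute value. The group $H^{2m-1}_c(W)$ contributes at most
$(\delta+1)^2q^{m-1/2}$. If $V$ is unirational, Lemma \ref{lemma: weights} lowers
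this to $(\delta+1)^2q^{m-1}$. We add the error of Lemma \ref{lemma: projection}
and use $(\delta+1)^3+(\delta+1)^2+\delta(\delta-1)\le(\delta+2)^3$.
\end{proof}

We next consider the fibers over a base $\cI$. For $\bfs x\in V$, let $e(\bfs x)$
be the largest dimension of an irreducible component through $\bfs x$ of the fiber
$V\cap\pi_\cI^{-1}(\pi_\cI(\bfs x))$. The idea is to add the remaining coordinates
one at a time. Each step that creates infinite fibers raises the degree, and the
total increase is only $\delta-1$.

\begin{proposition}\label{prop: fibers}
We have $\sum_{\bfs x\in V(\F)}e(\bfs x)\le\delta(\delta-1)q^{m-1}$.
\end{proposition}
\begin{proof}
Number the coordinates so that $\cI=\{1,\ldots,m\}$. For $m\le i\le n$, let $\pi_i$
be the projection to the first $i$ coordinates, and put $V_i:=\overline{\pi_i(V)}$
and $\delta_i:=\deg V_i$. Each $V_i$ is irreducible of dimension $m$, with
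$\delta_m=1$ and $\delta_n=\delta$.

Fix $i>m$. We claim that there is a variety $D_i\subset\A^{i-1}$, possibly empty,
of dimension less than $m$ and degree at most $\delta_i-\delta_{i-1}$, which
contains every $\bfs y$ with $\{\bfs y\}\times\A^1\subset V_i$.

Let $o\in\Pp^i$ be the point at infinity of the last coordinate axis. Let
$\Gamma\subset\Pp^i\times\Pp^{i-1}$ be the closure of the graph of the projection
$V_i\to V_{i-1}$, and let $a,b$ be the two hyperplane classes on $\Gamma$. The
variety $\Gamma$ lies in the blow-up of $\Pp^i$ at $o$. The exceptional divisor
restricts to an effective Cartier divisor $E$ on $\Gamma$, possibly zero, with
class $a-b$ and support $\Gamma\cap(\{o\}\times\Pp^{i-1})$. Since $a$ is trivial on
$E$,
$$E\cdot b^{m-1}=(a-b)(a^{m-1}+a^{m-2}b+\cdots+b^{m-1})=a^m-b^m
\le\delta_i-\delta_{i-1}.$$
Here $a^m=\delta_i$, while $b^m$ is $\delta_{i-1}$ times the degree of the
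generically finite map $V_i\to V_{i-1}$. Thus the support of $E$, viewed in
$\Pp^{i-1}$, is empty or of pure dimension $m-1$, and has degree at most
$\delta_i-\delta_{i-1}$. If $\{\bfs y\}\times\A^1\subset V_i$, then
$(o,\bfs y)\in\Gamma$. The affine part $D_i$ of this support therefore satisfies
the claim.

Put $W_i:=V\cap\pi_{i-1}^{-1}(D_i)$. This is a proper subvariety of $V$, since
$\dim D_i<\dim V_{i-1}$. By \eqref{eq: degree} and \eqref{eq: points},
\begin{equation}\label{eq: Wi}
\sum_{i=m+1}^n|W_i(\F)|\le\sum_{i=m+1}^n\delta(\delta_i-\delta_{i-1})q^{m-1}
=\delta(\delta-1)q^{m-1}.
\end{equation}

Now let $\bfs x\in V$ and let $C$ be a component of its fiber that contains
$\bfs x$ and has dimension $e(\bfs x)$. As $i$ runs from $m$ to $n$, the dimension
of $C_i:=\overline{\pi_i(C)}$ grows from $0$ to $e(\bfs x)$ in steps of at most
one. Whenever it grows, we have $C_{i-1}\times\A^1=C_i\subset V_i$, so that
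$\bfs x\in W_i$. Hence $\bfs x$ lies in at least $e(\bfs x)$ of the varieties
$W_i$, and \eqref{eq: Wi} finishes the proof.
\end{proof}

\section{Entropic approximation above the threshold}\label{section: upper}

We now bound $h_\F-r$ in terms of the number of rational points. As in
\cite{Matus24,Matera25}, the lower bound is proved first for bases and then
extended by submodularity.

\begin{proposition}\label{prop: entropy}
Let $V$ be a representation over $\F$ of rank $m$ and degree $\delta$, and suppose
that $\nu:=|V(\F)|/q^m$ is positive. Then, for every $\cK\subset\cE$,
$$-\frac{\ln\delta-\ln\nu}{\ln q}-\frac{\delta(\delta-1)}{\nu q}
\le h_\F(\cK)-r(\cK)\le\frac{\ln\delta}{\ln q}.$$
\end{proposition}
\begin{proof}
By \eqref{eq: degree} and \eqref{eq: points}, the vector $S_\cK$ takes at most
$\delta q^{r(\cK)}$ values. This gives the upper bound.

Let $\cI$ be a base and let $\bfs y\in\F^\cI$. The fiber
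$V_{\bfs y}:=V\cap\pi_\cI^{-1}(\bfs y)$ has degree at most $\delta$. Each of its
points $\bfs x$ lies on a component of dimension $e(\bfs x)$. Applying
\eqref{eq: points} to the components $C$ of $V_{\bfs y}$, we get
$$\sum_{\bfs x\in V_{\bfs y}(\F)}q^{-e(\bfs x)}\le\sum_C|C(\F)|\,q^{-\dim C}\le\delta.$$
We apply Gibbs' inequality on each fiber with
$w(\bfs x):=\delta^{-1}q^{-e(\bfs x)}$ and average over $\bfs y$. Together with
Proposition \ref{prop: fibers}, this yields
$$H(S\mid S_\cI)\le\ln\delta+\frac{\ln q}{|V(\F)|}\sum_{\bfs x\in V(\F)}e(\bfs x)
\le\ln\delta+\frac{\delta(\delta-1)}{\nu q}\ln q.$$
Since $H(S_\cI)=m\ln q+\ln\nu-H(S\mid S_\cI)$, the lower bound holds for $\cI$.

For an arbitrary set $\cK$, take a maximal independent subset $\cJ$ of $\cK$ and a
base $\cI\supset\cJ$. Then
$h_\F(\cK)\ge h_\F(\cJ)\ge h_\F(\cI)-|\cI\setminus\cJ|$, and hence
$h_\F(\cK)-r(\cK)\ge h_\F(\cI)-r(\cI)$.
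\end{proof}

\begin{proof}[Proof of Theorem \ref{th: upper}]
Both $\eta$ and the asserted bound increase with $\delta$, so we may assume that
$\delta=\deg V$. Proposition \ref{prop: count} gives $\nu\ge1-\eta>0$, and the
theorem follows from Proposition \ref{prop: entropy}.
\end{proof}

\begin{remark}
The coefficient $1$ of $\ln\delta/\ln q$ cannot be lowered. For the curve
parametrized by $(X,X^\delta)$ and $q\equiv1\pmod\delta$, the second coordinate has
entropy $\ln q-(1-q^{-1})\ln\delta$.
\end{remark}

\section{Representations with few rational points}\label{section: lower}

\subsection{A family of unirational surfaces}
Let $Q:=p^k$ with $k\ge1$, and let $\G$ be a finite field of characteristic $p$.
Our surfaces are defined by equations that are additive in two of the three
variables, up to a term that depends only on the third.

\begin{lemma}\label{lemma: parametrization}
Let $a_0,a_1,b_0,b_1,c\in\G[T]$ and put $A_i:=a_i+b_i^{1/Q}$. Suppose that there is
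$u\in\G(T^{1/Q})$ such that $A_0=A_1u^{p-1}$ and $A_1u^p$ is nonconstant. Then
$$F:=Y^Q-Y-(a_1Z^p+b_1Z^{pQ})+(a_0Z+b_0Z^Q)+c\in\G[T,Y,Z]$$
is absolutely irreducible, and $\{F=0\}$ is a unirational representation over $\G$.
\end{lemma}
\begin{proof}
Let $K:=\G(X_1)$ with $T=X_1^{Q^2}$, and put $\lambda:=(A_1u^p)^{-1}$. As $\G$ is
perfect, $K$ contains $b_0^{1/Q}$, $b_1^{1/Q}$, $u$ and $\lambda^{1/Q}$. We make
three invertible changes of variables in $K[Y,Z]$. The substitution
$Y=Y_1+b_1^{1/Q}Z^p-b_0^{1/Q}Z$ gives
$$F=Y_1^Q-Y_1-A_1Z^p+A_0Z+c.$$
The substitution $Z=uZ_1$ then gives
$$\lambda F=\lambda Y_1^Q-\lambda Y_1-(Z_1^p-Z_1)+\lambda c.$$
Finally, put $Z_1=Z_2+\sum_{i=0}^{k-1}(\lambda^{1/Q}Y_1)^{p^i}$. Then
$Z_1^p-Z_1=Z_2^p-Z_2+\lambda Y_1^Q-\lambda^{1/Q}Y_1$, and so
\begin{equation}\label{eq: linear}
\lambda F=(\lambda^{1/Q}-\lambda)Y_1-(Z_2^p-Z_2)+\lambda c.
\end{equation}
The coefficient $\lambda^{1/Q}-\lambda$ is nonzero because $\lambda$ is
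nonconstant.

By \eqref{eq: linear}, $F$ is irreducible in $\overline K[Y,Z]$. Being monic in
$Y$, it has no nonconstant factor in $\overline\G[T]$. It is therefore absolutely
irreducible.

Set $Z_2:=X_2$ and solve $F=0$ for $Y_1$ by means of \eqref{eq: linear}. Undoing
the substitutions, we obtain a zero $(T,y,z)$ of $F$ with coordinates in
$\G(X_1,X_2)$. The element $X_1$ is algebraic over $\G(T)$, and $X_2\in K[y,z]$.
Hence $\G(T,y,z)$ has transcendence degree two, which means that the image of
$(T,y,z)$ is dense in $\{F=0\}$.
\end{proof}

To pass from rational functions to polynomials we take cones. For
$W\subset\A^n$, let $\widehat W\subset\A^{n+1}$ be the affine cone over the
projective closure of $W$. It has degree $\deg W$ and dimension $\dim W+1$. Its
points with first coordinate $x_0\ne0$ are the points $x_0(1,\bfs w)$ with
$\bfs w\in W$.

\begin{remark}\label{remark: cone}
If $W$ is a unirational representation, then $\widehat W$ is a polynomial
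representation over the same field. Indeed, if $(g_1/g_0,\ldots,g_n/g_0)$
parametrizes $W$, where the $g_i$ are polynomials, then
$(X_0g_0,X_0g_1,\ldots,X_0g_n)$ parametrizes $\widehat W$, where $X_0$ is a new
variable.
\end{remark}

\subsection{Fields of cubic size}
Let $\F$ be the field with $q:=Q^3$ elements, and let $\Tr:\F\to\F_Q$ and
$\tr:\F_Q\to\F_p$ be the trace maps. Define
$$B(X,Y):=XY+X^QY+XY^Q.$$
For all $x,y\in\F$ we have
\begin{equation}\label{eq: trace}
\Tr B(x,y)=\Tr(x)\Tr(y),
\end{equation}
since both sides are the sum of the nine products $x^{Q^i}y^{Q^j}$ with
$i,j\in\mathbb Z/3\mathbb Z$. This identity is the source of the exponent $3$: it
expresses a product of traces through a polynomial of degree only $q^{1/3}+1$.

Choose $\theta\in\F$ such that $\kappa:=\Tr\theta$ satisfies $\tr\kappa\ne0$. Since
$\tr(w^p-w)=0$ for $w\in\F_Q$, we have
\begin{equation}\label{eq: AS}
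w^p-w\ne\pm\kappa\qquad\text{for all }w\in\F_Q.
\end{equation}
Put $R:=T^p-T+\theta$. Then \eqref{eq: AS} shows that
\begin{equation}\label{eq: R}
\Tr R(t)=(\Tr t)^p-\Tr t+\kappa\ne0\qquad\text{for all }t\in\F.
\end{equation}

\begin{proposition}\label{prop: pointless}
The equation
$$Y^Q-Y=B(R,Z^p)-B(R^p,Z)-\kappa B(R,R^p)$$
defines a unirational representation $W\subset\A^3$ over $\F$ of degree at most
$p^2Q+p$, and $W(\F)=\emptyset$.
\end{proposition}
\begin{proof}
We apply Lemma \ref{lemma: parametrization} with $a_1:=R+R^Q$, $b_1:=R$,
$a_0:=a_1^p$, $b_0:=b_1^p$ and $c:=\kappa B(R,R^p)$. For $u:=R^{1/Q}+R+R^Q$ we have
$A_1=u$ and $A_0=u^p$, and $A_1u^p=u^{p+1}$ is nonconstant. No term of the equation
has degree larger than $\deg R^{pQ+1}=p^2Q+p$.

Suppose that $(t,y,z)\in W(\F)$, and put $\rho:=\Tr R(t)$ and $\zeta:=\Tr z$.
Taking traces and using \eqref{eq: trace}, we find
$$0=\rho\zeta^p-\rho^p\zeta-\kappa\rho^{p+1}.$$
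By \eqref{eq: R} we may divide by $\rho^{p+1}$. This gives
$(\zeta/\rho)^p-\zeta/\rho=\kappa$, contrary to \eqref{eq: AS}.
\end{proof}

If $p\nmid3k$, we may take $\theta=1$. The surface and its parametrization are then
defined over the prime field. In characteristic two there is an equation of
smaller degree.

\begin{proposition}\label{prop: char two}
Let $p=2$ and $F:=Y^Q+Y+Z^2+B(T,Z)+\kappa T^2$.
\begin{enumerate}
\item The surface $W_2:=\{F=0\}$ is a unirational representation over $\F$ of
degree $Q+1$. It has $Q^5$ rational points, and their projections $(t,z)$ are the
$Q^4$ pairs with $\Tr t=\Tr z=0$.
\item The surface $\{F(R,Y,Z)=0\}$ is a unirational representation over $\F$ of
degree $2Q+1$ without $\F$-rational points.
\end{enumerate}
\end{proposition}
\begin{proof}
Lemma \ref{lemma: parametrization} applies to $F$ with $a_1:=1$, $b_1:=0$,
$a_0:=T+T^Q$, $b_0:=T$, $c:=\kappa T^2$ and $u:=A_0$. It applies to $F(R,Y,Z)$ with
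$R$ in place of $T$ in these formulas. The degrees are those of the terms $T^QZ$
and $R^QZ$.

For $\gamma\in\F$, the equation $y^Q+y=\gamma$ has $Q$ solutions in $\F$ if
$\Tr\gamma=0$, and none otherwise. Let $t,z\in\F$ have traces $\tau,\zeta$. By
\eqref{eq: trace}, the pair $(t,z)$ lifts to $W_2(\F)$ if and only if
$$\zeta^2+\tau\zeta+\kappa\tau^2=0.$$
By \eqref{eq: AS}, this holds only for $\tau=\zeta=0$. As the kernel of $\Tr$ has
$Q^2$ elements, this proves (1). Assertion (2) now follows from \eqref{eq: R}.
\end{proof}

\begin{remark}
With $\delta:=Q+1$ we have $q^2-|W_2(\F)|=(Q^3-Q^2)q=(1-o(1))\delta^3q$. Thus the
unirational case of Proposition \ref{prop: count} is asymptotically sharp.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th: lower}]
Assertion (1) is contained in Propositions \ref{prop: pointless} and
\ref{prop: char two}.

To prove (2), let $W$ be the surface of Proposition \ref{prop: pointless}. Let
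$N\in\F[X_1,\ldots,X_m]$ be the norm form of the extension of degree $m$ of $\F$.
It is homogeneous of degree $m$, and its only zero in $\F^m$ is the origin. The
graph
$$W':=\{(\bfs w,N(\bfs w)):\bfs w\in W\times\A^{m-3}\}\subset\A^{m+1}$$
is a unirational representation of dimension $m-1$ without rational points. By
\eqref{eq: degree}, its degree is at most $m\deg W$. By Remark \ref{remark: cone},
$V:=\widehat{W'}$ is a polynomial representation of rank $m$ and degree at most
$m(p^2Q+p)$. Its points $(x_0,\ldots,x_{m+1})$ satisfy
\begin{equation}\label{eq: norm}
x_0^{m-1}x_{m+1}=N(x_1,\ldots,x_m).
\end{equation}
A point of $V(\F)$ has $x_0=0$, since $W'(\F)$ is empty. Then \eqref{eq: norm}
forces $x_1=\cdots=x_m=0$. So $V(\F)$ lies on the last coordinate axis, and it
contains the origin. By \eqref{eq: norm}, $x_{m+1}$ is a rational function of the
other coordinates on $V$. Hence $\{0,\ldots,m\}$ contains a base $\cI$, and $S_\cI$
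is constant.

To prove (3), take $V:=\widehat{W_2}$, with coordinates $(x_0,t,y,z)$. This is a
polynomial representation of rank $3$ and degree $Q+1$. It is defined by the
homogenization of $F$, which involves $Y$. The coordinates $x_0,t,z$ therefore form
a base $\cI$.

By Proposition \ref{prop: char two}, $S_\cI$ takes $(q-1)Q^4$ values with
$x_0\ne0$. For $x_0=0$ the equation becomes $t^Qz+tz^Q=0$. This is a union of $Q+1$
lines through the origin of the $(t,z)$-plane, which gives $1+(Q+1)(q-1)$ further
values. In total $S_\cI$ takes $Q^7+Q^3-Q$ values, and hence
$$h_\F(\cI)\le\frac73+\frac{\ln(1+Q^{-4})}{\ln q}\le\frac73+\frac1{Q^4}.$$
Since $r(\cI)=3$ and $Q\ge2$, the assertion follows.
\end{proof}

\subsection{Fields of quartic size}
Now let $Q$ be any prime power and let $\F$ be the field with $q:=Q^4$ elements. We
start from a classical property of the Hermitian curve
$$\mathcal H:=\{X^{Q+1}+Y^{Q+1}+Z^{Q+1}=0\}\subset\Pp^2,$$
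which is smooth and therefore absolutely irreducible.

\begin{lemma}\label{lemma: Hermitian}
Every point of $\mathcal H(\F)$ is defined over $\F_{Q^2}$.
\end{lemma}
\begin{proof}
Let $P_0\in\mathcal H(\F)$, and let $P_i$ be obtained by raising its coordinates to
the power $Q^i$, for $i\in\mathbb Z/4\mathbb Z$. The equation says that $P_i$ and
$P_{i+1}$ are orthogonal for the standard bilinear form. Suppose that $P_0\ne P_2$.
Then exactly one point of $\Pp^2$ is orthogonal to both, so $P_1=P_3$. Raising to
the power $Q$ gives $P_2=P_0$, a contradiction.
\end{proof}

We remove the remaining points by a covering of bounded degree.

\begin{proof}[Proof of Theorem \ref{th: curves}]
Let $s:=2$ if $Q$ is odd and $s:=3$ if $Q$ is even, so that $s$ divides $Q^2-1$.
Choose $a\in\F^*$ that is not an $s$th power, choose
$\beta\in\F\setminus\F_{Q^2}$, and put $\bar\beta:=\beta^{Q^2}$. The binary forms
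$$L_1:=aX^s-Y^s,\qquad L_2:=\bar\beta aX^s-\beta Y^s$$
satisfy
\begin{equation}\label{eq: forms}
L_2-\beta L_1=(\bar\beta-\beta)aX^s,\qquad
L_2-\bar\beta L_1=(\bar\beta-\beta)Y^s.
\end{equation}
In particular, they have no common zero in $\Pp^1$. Let $d:=s(Q+1)$, which is prime
to the characteristic, and consider the curve
$$\mathcal C:=\{L_1^{Q+1}+L_2^{Q+1}+Z^d=0\}\subset\Pp^2.$$

We first show that $\mathcal C$ is smooth. The $Q+1$ roots of $\omega^{Q+1}=-1$ are
distinct and lie in $\F_{Q^2}$, and
$$L_1^{Q+1}+L_2^{Q+1}=\prod_\omega(L_2-\omega L_1)
=\prod_\omega\big((\bar\beta-\omega)aX^s-(\beta-\omega)Y^s\big).$$
Each factor is squarefree, since both of its coefficients are nonzero. Distinct
factors are coprime, since $L_1$ and $L_2$ have no common zero. So this binary form
has no multiple zero. A singular point of $\mathcal C$ would have $Z=0$ and would
give such a zero.

Now suppose that $(x:y:z)\in\mathcal C(\F)$. Then $(x,y)\ne(0,0)$, and the point
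$(L_1(x,y):L_2(x,y):z^s)$ belongs to $\mathcal H(\F)$. By Lemma
\ref{lemma: Hermitian},
$$(L_1(x,y),L_2(x,y))=\gamma(l_1,l_2)$$
with $\gamma\in\F^*$ and $(l_1,l_2)\in\F_{Q^2}^2\setminus\{(0,0)\}$. The element
$\xi:=l_2-\beta l_1$ is nonzero, and \eqref{eq: forms} gives
$$\gamma\xi=(\bar\beta-\beta)ax^s,\qquad\gamma\xi^{Q^2}=(\bar\beta-\beta)y^s.$$
Hence $xy\ne0$ and $a=(y/x)^s\xi^{1-Q^2}$. This is an $s$th power, contrary to the
choice of $a$.
\end{proof}

The affine part of $\mathcal C$ is a representation of degree $O(q^{1/4})$ without
rational points. Thus, for arbitrary absolutely irreducible varieties, the
sufficient condition $q\ge2\delta^4$ is optimal up to a constant factor.

\subsection{The thresholds}

\begin{proof}[Proof of Corollary \ref{coro: thresholds}]
Fix $\varepsilon>0$ and let $\delta\to\infty$. For unirational representations and
$q\ge(1+\varepsilon)\delta^3$ we have $\eta\le(1+\varepsilon)^{-1}+o(1)$. Theorem
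\ref{th: upper} then gives $|h_\F-r|\le1/3+o(1)$, uniformly in $V$ and $q$. For
arbitrary representations and $q\ge(1+\varepsilon)\delta^4$ we have
$\eta\le(1+\varepsilon)^{-1/2}+o(1)$, and so $|h_\F-r|\le1/4+o(1)$. This proves the
upper bounds.

Let $\delta\ge3$ and let $Q$ be the largest power of two with $Q+1\le\delta$.
Theorem \ref{th: lower}(3) gives $q_{\rm pol}(\delta)\ge Q^3$. We always have
$Q\ge\delta/2$, and $Q=\delta-1$ when $\delta=2^k+1$.

Finally, let $Q$ be the largest prime with $Q+1\le\delta$. By the prime number
theorem, $Q=(1-o(1))\delta$. The first coordinate of the affine curve
$X^{Q+1}+Y^{Q+1}+1=0$ has rank one. By Lemma \ref{lemma: Hermitian}, it takes at
most $Q^2$ values on the points over $\F_{Q^4}$, so its normalized entropy is at
most $1/2$. This field is not good for the curve, and
$q_{\rm all}(\delta)\ge Q^4$.
\end{proof}

\section{Conclusions}

For representations of degree $\delta$ by polynomials or rational functions,
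Mat\'u\v{s}'s polymatroid rounds to the rank function once
$q\ge(1+o(1))\delta^3$, whatever the size and rank of the matroid. The exponent
cannot be lowered in any characteristic, and the constant cannot be lowered in
characteristic two. If the parametrization is dropped, the threshold rises to
$(1+o(1))\delta^4$.

All our examples use a proper subfield of $\F$, so they give no lower bound over
prime fields. The threshold over prime fields, and the best constant in front of
$\delta^3$ in a fixed odd characteristic, are not determined here.

\end{document}
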